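Claude

*Autonomous unpublished manuscript*

UDC: 519.658.4

# A Short Proof of Convergence for the Extension of Strongin's Algorithm to Continuous Functions

Zabotin and Chernyshevskij extended Strongin's global search algorithm to a function continuous on a compact interval, using the ε-Lipschitz property. They obtained the following estimates for an infinite run with a bounded sequence of multipliers $\mu_k>1$. The function value at any limit point of the trials exceeds no trial value by more than ε/4, and the values at two limit points differ by at most ε/4. If, from some iteration on, the working constant is at least twice the minimal ε-Lipschitz constant, then every limit point minimizes the function to within ε. Their proof follows nested intervals around a limit point and refers to the Lipschitz theory for several steps. We give a short self-contained proof of all these estimates with the same constants. It rests on one inequality, which bounds the largest characteristic in terms of the trial point nearest to the new one. No nested intervals are constructed, and the length of an interval is never shown to be small. The argument also shows that the function takes the same value at all limit points.

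**Keywords:** ε-Lipschitz functions, global minimization, Strongin's algorithm, limit points, convergence proof

## Introduction

The methods of S. A. Piyavskii [Piyavskij, 1972] and B. Shubert [Shubert, 1972] find the global extremum of a function whose Lipschitz constant is given. The method of R. G. Strongin [Strongin, 1978] estimates this constant during the search. General convergence theories for methods of this kind are developed in [Pintér, 1992; Grishagin et al., 1997].

R. J. Vanderbei [Vanderbei, 1999] observed that a function continuous on a convex compact set is ε-Lipschitz: for each $\varepsilon>0$ it satisfies a Lipschitz inequality up to the additive term $\varepsilon$. On this basis he extended Piyavskii's method to continuous functions. V. I. Zabotin and P. A. Chernyshevskij did the same for Strongin's method [Zabotin, Chernyshevskij, 2019] and later treated functions of several variables [Zabotin, Chernyshevskij, 2022]. The convergence theorem of the 2019 paper consists of its Proposals 1 and 2, which are Propositions 1 and 2 below.

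The only proof of this theorem known to us is the original one, which adapts [Vasil'ev, 1988, p. 53–58]. One chooses nested intervals containing a limit point and singles out the iterations at which they are divided. One then shows that their lengths tend to zero and finds the limit of their characteristics. In the Lipschitz case the lengths tend to zero because each division reduces them by a fixed factor. For the extended algorithm this estimate is unavailable (see Example 1). The original proof records a strict decrease of the lengths, so this step calls for a further argument.

In this paper the whole construction is removed. Instead of the length of the divided interval, we use the distance from the new trial point to the nearest earlier one. Along any convergent subsequence of trials this distance tends to zero automatically, and inequality (8) below shows that it controls the largest characteristic.

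Arguing through distances between trial points is a familiar device for the Piyavskii–Shubert method with a known constant; see, for example, [Bouttier et al., 2020]. The two lower estimates of the characteristic that we use are those of [Zabotin, Chernyshevskij, 2019], where they are adapted from [Vasil'ev, 1988]. Our contribution is inequality (8) and its use in place of the nested intervals. No result from the cited works is needed in the proofs.

## The algorithm and the proof of its convergence

Let $f$ be continuous on $[a;b]$, $a<b$, and let $f_*$ be its minimum. Fix $\varepsilon>0$, which we omit from the notation, and put

$$l=\sup_{a\le z<x\le b}\frac{|f(x)-f(z)|-\varepsilon}{x-z}.$$

This number is finite. Indeed, by uniform continuity there is $\delta>0$ such that the numerator is nonpositive for $x-z\le\delta$, so no quotient exceeds $(\max f-f_*)/\delta$. Thus $l$ is the minimal ε-Lipschitz constant, that is, the least number for which

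$$|f(x)-f(z)|\le l\,|x-z|+\varepsilon,\qquad x,z\in[a;b]. \tag{1}$$

In [Zabotin, Chernyshevskij, 2019] the function and $\varepsilon$ are assumed to be *conformed*, which means that $l>0$. We do not need this assumption.

**Algorithm A** [Zabotin, Chernyshevskij, 2019]. We consider an infinite run, with no termination test.

*In:* the function $f$, the numbers $\varepsilon>0$, $\nu>0$, $\mu_0>1$, and a bounded sequence $\mu_k>1$, $k\ge1$.

*Out:* a sequence of trial points $v_0,v_1,\dots$

**Step 0.** Set $v_0=a$, $v_1=b$, $k=1$.

**Step 1.** Write $v_0,\dots,v_k$ in increasing order as $a=u_0<\dots<u_k=b$, and compute

$$l_k=\max_{0\le j<i\le k}\frac{|f(u_i)-f(u_j)|-\varepsilon}{u_i-u_j},\qquad 
L_k=\begin{cases}\mu_kl_k,& l_k>0,\\ \nu,& l_k\le0.\end{cases} \tag{2}$$

**Step 2.** For $i=1,\dots,k$ assign to the interval $[u_{i-1};u_i]$ the characteristic

$$R_k(i)=L_k(u_i-u_{i-1})+\frac{(f(u_i)-f(u_{i-1}))^2}{L_k(u_i-u_{i-1})+\varepsilon}-2\big(f(u_i)+f(u_{i-1})\big). \tag{3}$$

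Let $R_k^*$ be the largest characteristic, and let $s$ be the first index at which it is attained.

**Step 3.** Let $L_k'$ be the first of the numbers $L_k,\ \mu_0L_k,\ \mu_0^2L_k,\dots$ for which the point

$$v_{k+1}=\frac{u_s+u_{s-1}}2-\frac{f(u_s)-f(u_{s-1})}{2L_k'} \tag{4}$$

lies strictly between $u_{s-1}$ and $u_s$. Increase $k$ by one and go to step 1.

Step 3 is well defined, since the point (4) tends to the midpoint as $L_k'\to\infty$. From (2) and $l_k\le l$ we have

$$l_k\le L_k\le L_k',\qquad 0<L_k\le\Lambda:=\max\{\nu;\ l\sup_{k\ge1}\mu_k\}<\infty. \tag{5}$$

For the interval $[u_{i-1};u_i]$ under consideration we write

$$d=u_i-u_{i-1},\qquad \Delta=|f(u_i)-f(u_{i-1})|,\qquad y=\min\{f(u_{i-1});f(u_i)\}.$$

Since $f(u_i)+f(u_{i-1})=2y+\Delta$, formula (3) becomes

$$R_k(i)=L_kd+\frac{\Delta^2}{L_kd+\varepsilon}-2\Delta-4y. \tag{6}$$

**Lemma.** *Let $c$ be a number such that $R_k^*\ge-4c$ for all sufficiently large $k$. Then $f(v_*)\le c$ for every limit point $v_*$ of $\{v_k\}$.*

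*Proof.* Consider the selected interval $i=s$, and let $x_k$ be an endpoint of it with $f(x_k)=y$. By (4), the point $v_{k+1}$ is the midpoint moved towards $x_k$ by $\Delta/(2L_k')$, and it stays inside the interval. Hence $x_k$ is a point of $\{v_0,\dots,v_k\}$ nearest to $v_{k+1}$, and

$$h_k:=|v_{k+1}-x_k|=\frac d2-\frac{\Delta}{2L_k'}\ \ge\ \frac{L_kd-\Delta}{2L_k}. \tag{7}$$

By (2) and (5) we have $\Delta\le L_kd+\varepsilon$, so the fraction in (6) is at most $\Delta$. Together with (7) this gives

$$R_k^*\le L_kd-\Delta-4f(x_k)\le 2\Lambda h_k-4f(x_k). \tag{8}$$

Now choose $k_1<k_2<\dots$ such that $v_{k_n+1}\to v_*$. The point $v_{k_{n-1}+1}$ is among $v_0,\dots,v_{k_n}$, so

$$h_{k_n}\le|v_{k_n+1}-v_{k_{n-1}+1}|\to0,$$

and therefore $x_{k_n}\to v_*$. Passing to the limit in (8) along $k_n$, we obtain $-4c\le-4f(v_*)$. □

Each proposition now requires only one interval with a sufficiently large characteristic.

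**Proposition 1.** *Let $f$ be continuous on $[a;b]$, and let $v_*$ and $w_*$ be limit points of the sequence $\{v_k\}$ generated by algorithm A. Then*

$$f(v_*)-\frac\varepsilon4\le f(v_j),\qquad j=0,1,\dots, \tag{9}$$

*and*

$$|f(v_*)-f(w_*)|\le\frac\varepsilon4. \tag{10}$$

*Proof.* For $k>j$ take an interval $[u_{i-1};u_i]$ with endpoint $v_j$, so that $y\le f(v_j)$. Apply the inequality $t+\Delta^2/t\ge2\Delta$ with $t=L_kd+\varepsilon>0$ to (6). We get

$$R_k^*\ge R_k(i)\ge-\varepsilon-4y\ge-4\Big(f(v_j)+\frac\varepsilon4\Big),$$

and the lemma gives (9). Letting $v_j\to w_*$ along a subsequence in (9), and then exchanging $v_*$ and $w_*$, we obtain (10). □

**Proposition 2.** *Let $f$ be continuous on $[a;b]$, and suppose that $L_k\ge2l$ in algorithm A for all sufficiently large $k$. Then every limit point $v_*$ of $\{v_k\}$ satisfies*

$$f(v_*)-f_*\le\varepsilon. \tag{11}$$

*Proof.* Take an interval $[u_{i-1};u_i]$ containing a global minimum point. Comparing both endpoints with this point by (1) and adding, we have

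$$f(u_i)+f(u_{i-1})\le2f_*+ld+2\varepsilon.$$

The fraction in (3) is nonnegative, so whenever $L_k\ge2l$,

$$R_k^*\ge R_k(i)\ge(L_k-2l)d-4f_*-4\varepsilon\ge-4(f_*+\varepsilon). \tag{12}$$

The lemma gives (11). □

This completes the proof of the convergence theorem. We add two consequences of the same argument and an example.

REMARK 1. Estimate (10) can be improved to $f(v_*)=f(w_*)$. Given $\eta>0$, take a subinterval of $[a;b]$ that is a relative neighborhood of $w_*$ and on which $f\le f(w_*)+\eta$. The trial points are distinct, so for all large $k$ this subinterval contains two of them, and hence two adjacent ones $u_{i-1},u_i$. By (3),

$$R_k^*\ge-2\big(f(u_i)+f(u_{i-1})\big)\ge-4\big(f(w_*)+\eta\big).$$

The lemma gives $f(v_*)\le f(w_*)+\eta$. Letting $\eta\to0$ and exchanging the two points proves the equality. For Lipschitz methods this property is well known; see, for example, [Lera, Sergeyev, 2013, Theorem 2.1].

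REMARK 2. If $L_k\ge2l$ for every $k\ge1$, then for all $N\ge2$

$$\min_{0\le j\le N}f(v_j)-f_*\le\varepsilon+\frac{\Lambda(b-a)}{2N}.$$

Indeed, some two of the points $v_0,\dots,v_N$ are at distance at most $(b-a)/N$. They are not the pair $a,b$, so the later of them is $v_{k+1}$ with $1\le k<N$, and $h_k\le(b-a)/N$. Inequalities (8) and (12) give $f(x_k)\le f_*+\varepsilon+\Lambda h_k/2$, as required.

EXAMPLE 1. In Strongin's method with multiplier $\mu>1$ the working constant is at least $\mu\Delta/d$. Both parts of a divided interval therefore have length at most $(1+1/\mu)d/2$. Algorithm A admits no such reduction factor below 1 that depends only on its parameters. Take $[a;b]=[0;1]$, $\varepsilon=1$, $\mu_1=2$ and $f(x)=(2+t)x$ with $t>0$. Then $l_1=l=1+t$ and $L_1'=L_1=2+2t$, so

$$v_2=\frac12-\frac{2+t}{4+4t}=\frac{t}{4+4t}.$$

As $t\to0$, the part $[v_2;1]$ fills almost the whole interval. Such a division causes no difficulty in the proof above, because it only makes $h_k$ small in (8).
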